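# Online Feature Selection Beyond the Irrepresentable Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Orthogonal Matching Pursuit returns only relevant features whenever it is interrupted, provided the irrepresentable constant $\mu$ of the design is less than one. We ask whether this threshold comes from greedy selection or from the problem itself. Consider a Gaussian design with unknown covariance, whose spectrum lies in $[1-r,1+r]$ and whose relevant features are uncorrelated with unit variance. No sparsity is assumed. For $\mu\ge1$ and large dimension $d$, selecting every coefficient of size $b$ with no false positive takes $b^{-2/\theta}\log d$ data points, up to powers of $\log(1/b)$, where
$$\theta=\frac{\operatorname{arccosh}(1/r)}{\operatorname{arccosh}(\mu/r)}.$$
The usual exponent 2 is therefore attainable exactly when $\mu\le1$. The upper bound uses one pass over the data and one convex quadratic program. For correlated relevant features we obtain the same threshold, and a polynomial rate for every finite $\mu$.

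## 1 Introduction

Consider a stream of independent observations from the model $y=\langle x,\beta^*\rangle+\epsilon$, with $x\in\mathbb R^d$ of covariance $\Sigma$, and let $S^*=\operatorname{supp}(\beta^*)$. A learner that may be stopped at any time cannot wait until the smallest coefficient is visible. It should report the large coefficients early, and it should never report an irrelevant feature. We say that $\hat S$ *selects at level $b$* if
$$\{j:|\beta^*_j|\ge b\}\subseteq\hat S\subseteq S^*.$$

Saad, Blanchard and Arlot (2020) designed Online Orthogonal Matching Pursuit (OOMP) so that larger coefficients would need less data. Its guarantee requires that
$$\mu_{S^*}=\max_{j\notin S^*}\|\Sigma_{S^*}^{-1}\operatorname{Cov}(x_{S^*},x_j)\|_1$$
be less than one, and its complexity bound diverges as this constant approaches one. This irrepresentable condition is classical for OMP and the Lasso (Tropp, 2004; Zhao and Yu, 2006; Wainwright, 2009; Zhang, 2009).

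The condition is often viewed as a weakness of these algorithms, since nonconvex penalties recover the support without it (Loh and Wainwright, 2017). That result needs $n\gtrsim|S^*|\log d$ observations, as does the optimal sup-norm guarantee of Chen, Li, Tian and Zhu (2026) for independent designs. Neither applies early in the stream. Without sparsity of $\beta^*$, a coefficient can be tested if the corresponding row of $\Sigma^{-1}$ is sparse (Zhu and Bradic, 2018). If that row is dense, even a coefficient of constant size may be undetectable (Bradic, Fan and Zhu, 2022). A bound on $\mu_{S^*}$ does not make $\Sigma^{-1}$ sparse, because the irrelevant features may be densely correlated with each other.

We therefore ask: *with no sparsity assumption, how much data does selection at level $b$ need when $\mu_{S^*}\ge1$?* To our knowledge, this question has not been studied.

### 1.1 Main contributions

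- We show that the threshold is information-theoretic. For every $\mu>1$, every procedure needs at least of order $b^{-2/\theta}\log d$ data points, and $2/\theta>2$. This holds even for naming a single relevant feature.
- For uncorrelated relevant features, we give a one-pass procedure that attains this exponent for all $\mu\ge1$ and $r\in(0,1)$. It keeps the interruption guarantee of OOMP.
- For correlated relevant features, we prove that $b^{-2}\log d$ points suffice when $\mu<1$, and that $\operatorname{poly}(1/b)\log d$ points suffice for every finite $\mu$.

**Organization.** Section 2 gives the assumptions and the population identity behind the method. Section 3 describes the algorithm and Section 4 instantiates it. The guarantees are stated in Section 5 and proved in the appendix.

### 1.2 Notations used

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row, and a set as subscript denotes a principal submatrix. We write $u_-=\max(-u,0)$, $A=\Sigma-I$ and $Z=\mathbb E[xy]=\Sigma\beta^*$. For $\delta\in(0,1/2)$ and $\mu\ge1$, set
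$$\lambda=C_0\sqrt{\frac{\log(2d/\delta)}{n}},\qquad a_0=\operatorname{arccosh}\frac1r,\qquad a=\operatorname{arccosh}\frac\mu r,\qquad\theta=\frac{a_0}{a},$$
where $C_0$ is a sufficiently large numerical constant. The positive constant $\kappa$, which may change between occurrences, and the constants in $\asymp$ depend only on the parameters $(\mu,r,K)$ below.

## 2 Irrepresentable condition and oracle version

### 2.1 Assumptions

Let $\mathcal P(\mu,r,K)$ be the set of distributions satisfying the following assumptions.

**Assumption 1.** The vector $(x,y)$ is centred Gaussian, $\epsilon$ is independent of $x$, and $\mathbb E[y^2]\le1$.

**Assumption 2.** $\|\Sigma-I\|\le r$, where $r\in(0,1)$.

**Assumption 3.** $\mu_{S^*}\le\mu$.

**Assumption 4.** $\|\Sigma_{S^*}\|_\infty\le K$ and $\|\Sigma_{S^*}^{-1}\|_\infty\le K$.

**Remarks:**

- A spectrum contained in $[\rho,L]$ gives Assumption 2 after rescaling, with $r=(L-\rho)/(L+\rho)$.
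- The case $K=1$ is exactly $\Sigma_{S^*}=I$. The size of $S^*$ is never restricted.
- OOMP is analysed for bounded variables, with eigenvalue and irrepresentable conditions on all sets of size $|S^*|$. We bound the whole spectrum, but impose Assumption 3 only at $S^*$. Under Assumption 2, the irrepresentable condition of OOMP implies Assumption 4 (Appendix A).

### 2.2 Oracle selection

If $K=1$, then $A_{S^*}=0$ and $\beta^*_j=Z_j$ for $j\in S^*$. For $i\notin S^*$ we have $Z_i=\sum_{j\in S^*}A_{ij}Z_j$ and $\sum_{j\in S^*}|A_{ij}|\le\mu$. This proves the following lemma.

**Lemma 2.1.** *Let $K=1$. For every $w\in\mathbb R^{S^*}$,*
$$\sum_{j\in S^*}A_{ij}w_j=0\quad(i\in S^*),\qquad\Big|\sum_{j\in S^*}A_{ij}w_j-Z_i\Big|\le\mu\max_{j\in S^*}|w_j-Z_j|\quad(i\notin S^*).$$

The choice $w=0$ gives the inequality behind the first step of OMP. We will instead choose $w$ separately for each $i$, within distance $c|Z_i|$ of $Z$, where $c\mu<1$. The ratio $\sum_{j\in S^*}A_{ij}w_j/Z_i$ is then zero for relevant $i$ and at least $1-c\mu$ for irrelevant $i$.

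These conditions form a linear complementarity system for the indicator of $S^*$. We use the freedom in $w$ to make the system monotone for the weights $|Z_i|^q$, with $q$ as large as possible. A large $q$ limits the influence of features that are too weak to be measured.

## 3 Online selection

### 3.1 Settings

We use the access model of OOMP: a query returns chosen coordinates of a fresh data point. The learner knows $(\mu,r,K)$, but not $\Sigma$ or $|S^*|$. In Sections 3 and 4 we take $K=1$ and $\mu\ge1$. A smaller $\mu$ can be replaced by 1.

### 3.2 Algorithm

The function $\chi$ and the parameters $q,\alpha,\eta,t,T,B$ are specified in Section 4.

**Algorithm 1** (input $n,\delta$).

1. Query $n$ complete points. Let $z$ be the empirical mean of $xy$, and let $V=\{i:|z_i|\ge t\}$.
2. Query $x_V$ on $n$ new points. Let $\hat A$ be the empirical mean of $x_Vx_V^\top-I$. If $\|\hat A\|>r(1+\eta)$, return $\emptyset$.
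3. For $i,j\in V$, set
$$u_{ij}=\frac q2\log\frac{|z_i|}{|z_j|},\qquad w_{ij}=z_j-\operatorname{sgn}(z_j)\,|z_i|\,\chi(u_{ij}),\qquad G_{ij}=\frac{\hat A_{ij}w_{ij}}{z_i}.$$
4. Let $F(\pi)=G\pi+\alpha\pi-(\alpha+\eta)\mathbf 1$. Find $\hat\pi\in[0,1]^V$ with $\Gamma(\hat\pi)\le T^{q-2}$, where
$$\Gamma(\pi)=\sum_{i\in V}|z_i|^q\big(\pi_iF_i(\pi)+F_i(\pi)_-\big).$$
5. Return $\hat S=\{j\in V:|z_j|\ge B,\ \hat\pi_j>1/2\}$.

Step 1 is marginal screening (Fan and Lv, 2008). Step 4 is the standard reduction of a monotone complementarity problem to quadratic programming (Cottle, Pang and Stone, 1992).

The *online version* runs Algorithm 1 with inputs $(2^k,\delta/(k(k+1)))$ for $k=1,2,\dots$. When interrupted, it returns the union of the completed outputs.

## 4 Instantiation of the shrinkage function

Let $\ell=\log(1/\lambda)$ and
$$\tau=\theta\Big(1-\frac1\ell\Big),\quad q=\frac2{1-\tau},\quad c=\frac{\tau\sinh(\tau a)}{\sinh a},\quad\eta=\frac{1-r}{3\ell},\quad\alpha=1-c\mu-2\eta,$$
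$$t=\frac\lambda{r\eta},\qquad T=\frac{4\mu t}\eta,\qquad B=\Big(\frac{128\mu}\eta\Big)^{1/q}T^\tau.$$
If $\ell<2$ or $T>1$, the algorithm returns $\emptyset$. Otherwise $\tau,c\in(0,1)$ and $6\lambda\le t\le T\le B$.

Let $\phi(u)=\cosh(\tau u)-c\cosh u$, and let $\psi$ be the $2a$-periodic function that equals $\phi$ on $[-a,a]$. Define
$$\chi(u)=\frac{\cosh(\tau u)-\psi(u)}{\cosh u}.$$

**Lemma 4.1.** *The Fourier coefficients of $\psi$ satisfy $\sum_m|\hat\psi_m|=\phi(a)$. The function $\chi$ is even, and $0\le\chi(u)\le\min\{c,\,2e^{-(1-\tau)u}\}$ for all $u\in\mathbb R$.*

Write $\langle p,p'\rangle_z=\sum_{i\in V}|z_i|^qp_ip'_i$.

**Proposition 4.2.** *We have $|w_{ij}|\le|z_j|$ and $|w_{ij}-z_j|\le c|z_i|$. If $\|\hat A\|\le r(1+\eta)$, then*
$$\langle p,(G+\alpha I)p\rangle_z\ge0\qquad\text{for all }p\in\mathbb R^V.\tag{1}$$
*In that case $\Gamma$ is convex, and its minimum over $[0,1]^V$ is zero.*

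The exponent comes from the identity $r\phi(a)+c\mu=r\cosh(\tau a)$, whose right side is below 1 exactly when $\tau<\theta$. Riesz–Thorin interpolation would give the larger quantity $r^{1-\tau}\mu^\tau$.

Using symmetry to improve on interpolation is an idea from the theory of contraction semigroups (Liskevich and Perelmuter, 1995). The same hyperbolic cosine appears in the $\ell_p$ spectrum of a homogeneous tree (Figà-Talamanca and Nebbia, 1991), and our lower bound has a similar layered geometry. Bounding an entrywise multiplier by its Fourier coefficients is classical.

## 5 Theoretical guarantees and computational complexity analysis

**Theorem 5.1.** *Let $\mu\ge1$. For every distribution in $\mathcal P(\mu,r,1)$, with probability at least $1-\delta$, Algorithm 1 selects at level*
$$\kappa\,\lambda^\theta\log^2(e+1/\lambda).$$

The online version has the same guarantee at all times simultaneously. Indeed, the error probabilities sum to $\delta$, and after $\bar n\ge4$ points the last completed run has $n>\bar n/8$. The level then holds with $\lambda\asymp\sqrt{\log(2d\log(\bar n)/\delta)/\bar n}$.

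Step 1 takes $O(nd)$ operations and $O(d)$ memory. On the event of the theorem $|V|\le n$, and the remaining steps involve only $V$. Step 4 is a convex quadratic program with $O(|V|)$ variables.

**Theorem 5.2.** *Let $\mu\ge1$, $d\ge\kappa$ and $\log d\le n\le d^{1/3}$. For every procedure $\hat S$ based on $n$ complete data points, some distribution in $\mathcal P(\mu,r,1)$ satisfies*
$$\|\beta^*\|_\infty\ge\frac1\kappa\Big(\frac{\log d}n\Big)^{\theta/2}\qquad\text{and}\qquad\mathbb P(\emptyset\ne\hat S\subseteq S^*)\le0.55.$$

The two theorems determine the exponent. For example, take $r=1/2$, which corresponds to condition number 3. Up to logarithmic factors, selection at level $b$ takes $b^{-2}$ points at $\mu=1$, $b^{-4}$ points at $\mu=7/2$, and $b^{-6}$ points at $\mu=13$.

The proofs also show that $(\log d/n)^{\theta/2}$ is the minimax rate for estimating $\beta^*$ in sup norm over this class, in probability and up to the same logarithmic factor. It is attained by $\hat\beta_j=z_j\mathbf 1\{j\in\hat S\}$.

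We now allow the relevant features to be correlated.

**Theorem 5.3.** *Let $K\ge1$. For every distribution in $\mathcal P(\mu,r,K)$, the following hold with probability at least $1-\delta$.*

*(i) If $\mu<1$, the Lasso on $n$ points selects at level $\kappa\lambda$.*

*(ii) If $\mu\ge1$, a one-pass procedure using $n$ points, $O(nd)$ operations and $O(d)$ memory selects at level $\kappa\lambda^{\theta'}\log(e+1/\lambda)$, where*
$$\theta'=\frac{\log(1/r)}{\log\big(2(\mu K+1)/r\big)}.$$

The procedure in (ii) is iterative soft thresholding (Daubechies, Defrise and De Mol, 2004) with thresholds that *increase* geometrically.

Theorem 5.2 applies to every $K\ge1$, because the classes are nested. Thus, for every $K$, the rate $\sqrt{\log d/n}$ is attainable when $\mu<1$ and unattainable when $\mu>1$. For fixed $(r,K)$, the optimal rate exponent is of order $1/\log\mu$ as $\mu\to\infty$.

Two gaps remain. For $K>1$ and $\mu\ge1$ we only place this exponent in $[\theta',\theta]$. We also do not know whether the logarithmic factor in Theorem 5.1 is necessary.

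## A Technical results

Since $\beta^{*\top}\Sigma\beta^*\le1$, Assumption 2 gives
$$\|Z\|_2^2\le2,\qquad\|\beta^*\|_2^2\le1/(1-r).\tag{2}$$
In particular, if $\lambda$ exceeds a constant depending on $(\mu,r,K)$, the empty set satisfies Theorems 5.1 and 5.3 once $\kappa$ is large enough.

We use three standard bounds (Vershynin, 2018; Laurent and Massart, 2000). Each holds with probability at least $1-2e^{-u}$, and $C\ge1$ is a numerical constant.

- **(F1)** If $(U,W)$ is centred Gaussian and $u\le n$, the mean of $n$ independent copies of $UW$ is within $C\sqrt{\mathbb E[U^2]\,\mathbb E[W^2]\,u/n}$ of $\mathbb E[UW]$.
- **(F2)** For a centred Gaussian vector in $\mathbb R^k$ with covariance at most $2I$, and $k+u\le n$, the empirical covariance has spectral error at most $C\sqrt{(k+u)/n}$.
- **(F3)** A $\chi^2_k$ variable lies between $k-2\sqrt{ku}$ and $2k+3u$.

We also justify the last remark of Section 2.1. Suppose that every set of size $|S^*|<d$ has irrepresentable constant at most $\mu<1$, and let $J=S^*\cup\{j\}$ with $j\notin S^*$. Then $\Sigma_J^{-1}=D(I-N)$, where $\|N\|_\infty\le\mu$ and $D$ is diagonal with entries in $[1/2,1/(1-r)]$. Hence $\|\Sigma_J\|_\infty\le2/(1-\mu)$ and $\|\Sigma_J^{-1}\|_\infty\le2/(1-r)$. Now $\Sigma_{S^*}$ is a submatrix of $\Sigma_J$, and $\Sigma_{S^*}^{-1}$ is a Schur complement in the diagonally dominant matrix $\Sigma_J^{-1}$. Neither operation increases the absolute row sums.

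## B Proofs of Lemma 4.1 and Proposition 4.2

**Proof of Lemma 4.1.** Let $\omega_m=\pi m/a$. Direct integration, together with $c\sinh a=\tau\sinh(\tau a)$, gives
$$\hat\psi_m=\frac1{2a}\int_{-a}^a\phi(u)\cos(\omega_mu)\,du=(-1)^m\frac{\tau\sinh(\tau a)}a\Big(\frac1{\tau^2+\omega_m^2}-\frac1{1+\omega_m^2}\Big).$$
The bracket is positive and summable, and $\psi$ is continuous. Evaluating the Fourier series at $a$ gives $\sum_m|\hat\psi_m|=\phi(a)$.

In particular $\psi\le\phi(a)$ and $\phi(a)\ge0$. Since $\cosh(\tau u)/\cosh u$ decreases on $[0,a]$, we also have $\psi\ge0$.

The function $\chi$ is even and equals $c$ on $[-a,a]$. For $u>a$ we have $\cosh(\tau u)\ge\phi(a)\ge\psi(u)$, so $\chi\ge0$. For $v\ge0$,
$$\phi(a+v)-\phi(a-v)=2\sinh(\tau a)\big(\sinh(\tau v)-\tau\sinh v\big)\le0.$$
Thus $\phi(u)\le\phi(|u-2a|)$ for $u\ge a$. Iterating gives $\phi\le\psi$, which is the inequality $\chi\le c$.

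Finally, for $u\le0$ we have $\chi(u)\le1\le2e^{-(1-\tau)u}$. For $u\ge0$, the bound $\psi\ge0$ gives $\chi(u)\le\cosh(\tau u)/\cosh u\le2e^{-(1-\tau)u}$. ∎

**Proof of Proposition 4.2.** Since $e^{(1-\tau)u_{ij}}=|z_i|/|z_j|$, we have
$$w_{ij}=z_j\big(1-e^{(1-\tau)u_{ij}}\chi(u_{ij})\big).$$
Both bounds on $w_{ij}$ follow from Lemma 4.1.

Put $v_i=\operatorname{sgn}(z_i)|z_i|^{q/2}p_i$. Using $|z_i|^{q-1}|z_j|=|z_iz_j|^{q/2}e^{\tau u_{ij}}$, we obtain
$$\langle p,Gp\rangle_z=\sum_{i,j}\hat A_{ij}v_iv_j\big(e^{\tau u_{ij}}-e^{u_{ij}}\chi(u_{ij})\big)=\sum_{i,j}\hat A_{ij}v_iv_j\,\psi(u_{ij}).$$
The last equality follows by averaging the terms $(i,j)$ and $(j,i)$, since $\hat A$ is symmetric and $u_{ji}=-u_{ij}$.

Expand $\psi$ in its Fourier series. We have $u_{ij}=u_i-u_j$ with $u_i=\frac q2\log|z_i|$. Each frequency therefore gives the Hermitian form of $\hat A$ at a vector whose coordinates have moduli $|v_i|$. Hence
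$$|\langle p,Gp\rangle_z|\le\phi(a)\,\|\hat A\|\,\langle p,p\rangle_z.$$
By convexity of $\cosh$,
$$r\phi(a)+c\mu=r\cosh\big((1-1/\ell)a_0\big)\le1-\frac1\ell+\frac r\ell=1-3\eta.$$
It follows that $\phi(a)\|\hat A\|\le r\phi(a)+\eta\le\alpha$, which proves (1).

By (1) the quadratic part of $\Gamma$ is convex, and so is each $F_i(\pi)_-$. Moreover,
$$\Gamma(\pi)=\max_{\pi'\in[0,1]^V}\langle\pi-\pi',F(\pi)\rangle_z\ge0\qquad(\pi\in[0,1]^V).\tag{3}$$
By Brouwer's theorem, some $\pi$ equals the projection of $\pi-F(\pi)$ onto the cube. At this point $F_i(\pi)>0$ forces $\pi_i=0$, and $F_i(\pi)<0$ forces $\pi_i=1$. So $\Gamma(\pi)=0$. ∎

## C Proof of Theorem 5.1

By the remark after (2), we may assume $\ell\ge2$ and $T\le1$.

**Concentration.** By (F1), $\|z-Z\|_\infty\le\lambda$ with probability at least $1-\delta/3$. On this event $|z_i|\le2|Z_i|$ for $i\in V$, so
$$\sum_{i\in V}z_i^2\le8,\qquad|V|\le8/t^2.\tag{4}$$
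Condition on the first sample, which fixes $V$ and the $w_{ij}$. By Proposition 4.2 and (4), the variable $\sum_{j\in S^*\cap V}w_{ij}x_j$ has variance at most 8. Since $t\le1$ and $\lambda/t<1$, (F2) and (F1) give, with probability at least $1-2\delta/3$,
$$\|\hat A-A_V\|\le\frac\lambda t=r\eta,\qquad\max_{i\in V}\Big|\sum_{j\in S^*\cap V}(\hat A_{ij}-A_{ij})w_{ij}\Big|\le\lambda.\tag{5}$$
We work on these events. The test in Step 2 is passed, so Proposition 4.2 applies.

**Margins at the true support.** Let $\pi^*$ be the indicator of $S^*\cap V$. Fix $i\in V$, and set $w_{ij}=0$ for $j\in S^*\setminus V$.

If $i\in S^*$, Lemma 2.1 and (5) give $|z_i(G\pi^*)_i|\le\lambda$. Hence
$$F_i(\pi^*)\le-\eta+\lambda/|z_i|.$$

If $i\notin S^*$, note that $|w_{ij}-Z_j|$ is at most $c|z_i|+\lambda$ for $j\in S^*\cap V$, and at most $t+\lambda$ for $j\in S^*\setminus V$. Lemma 2.1 and (5) give
$$|z_i(G\pi^*)_i-z_i|\le\mu(c|z_i|+t+\lambda)+2\lambda\le c\mu|z_i|+2\mu t.$$
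Since $\alpha+\eta=1-c\mu-\eta$, this yields
$$F_i(\pi^*)\ge\eta-2\mu t/|z_i|.$$

**Comparison with $\hat\pi$.** The vector $p=\hat\pi-\pi^*$ is nonpositive on $S^*$ and nonnegative elsewhere. The two margins, (1) and (3) give
$$\sum_{i\in V}|p_i||z_i|^q\Big(\eta-\frac{2\mu t}{|z_i|}\Big)\le\langle p,F(\pi^*)\rangle_z\le\langle p,F(\hat\pi)\rangle_z\le\Gamma(\hat\pi)\le T^{q-2}.$$
The bracket is at least $\eta/2$ when $|z_i|\ge T$. For the other indices it is at least $-2\mu$, and by (4) their total weight $\sum|z_i|^q$ is at most $8T^{q-2}$. Therefore
$$\sum_{i:|z_i|\ge T}|p_i||z_i|^q\le\frac{34\mu}\eta T^{q-2}=\frac{34}{128}B^q,$$
where we used $q\tau=q-2$. So $|p_j|<1/2$ whenever $|z_j|\ge B$, and
$$\hat S=\{j\in S^*:|z_j|\ge B\}.$$
This set selects at level $B+\lambda\le2B$. Finally, $T\asymp\lambda\ell^2$ and $\lambda^\tau\le e\lambda^\theta$, so
$$B\le\kappa\lambda^\theta\ell^{2\tau+(1-\tau)/2}\le\kappa\lambda^\theta\ell^2.\qquad∎$$

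## D Proof of Theorem 5.2

We arrange features in layers of growing size. In one model the odd layers are relevant, and in the other the even layers are. The two laws differ only through the last layer, which we hide at a random location.

**Layer sizes.** Define $k_0=0$, $k_1=1$ and
$$k_{h+1}=\lfloor2k_h\cosh a\rfloor-k_{h-1}.$$
These integers increase strictly and satisfy
$$\frac r2(k_{h-1}+k_{h+1})\le\mu k_h.\tag{6}$$
Let $D_h=k_h-e^{-a}k_{h-1}$. Then $D_h\asymp k_h\to\infty$ and $e^aD_h-1\le D_{h+1}\le e^aD_h$. The quantity $D_h-1/(e^a-1)$ is eventually positive, and from then on it grows by a factor of at least $e^a$ at each step. Hence $k_h\asymp e^{ah}$.

Put $\nu=2/(1-r)$. Let $m\ge3$ be the smallest integer with $N:=k_m^2\ge4n\log\nu/\log d$. Since $n\ge\log d$, we have $N\asymp n/\log d$.

Choose disjoint sets $L_1,\dots,L_m\subseteq\{1,\dots,d\}$ with $|L_h|=k_h^2$. For large $d$ they occupy at most $d/2$ indices. The vectors $v_h=\mathbf 1_{L_h}/k_h$ are orthonormal.

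**The two models.** Let $\zeta_h=\zeta\sinh(a_0h)$, with $\zeta>0$ chosen so that $\sum_{h\le m}\zeta_h^2=\nu^{-2}$. Then
$$\zeta_h=\frac r2(\zeta_{h-1}+\zeta_{h+1}),\qquad\zeta\asymp e^{-a_0m}\asymp\Big(\frac{\log d}n\Big)^{\theta/2}.\tag{7}$$
For $M\in\{m-1,m\}$, let $P_M$ be the model with
$$\Sigma=I+\frac r2\sum_{h=1}^{M-1}(v_hv_{h+1}^\top+v_{h+1}v_h^\top),\qquad\beta^*=\sum_{\substack{1\le h\le M\\h\equiv M\ (\mathrm{mod}\ 2)}}\zeta_hv_h,$$
and noise variance $1-\|\beta^*\|_2^2$.

We check that $P_M\in\mathcal P(\mu,r,1)$.

- The adjacency matrix of a path has norm at most 2, so $\|\Sigma-I\|\le r$.
- No two relevant layers are adjacent, so $\Sigma_{S^*}=I$ and $\mathbb E[y^2]=1$.
- An irrelevant $i\in L_h$ with $h<M$ has $\sum_{j\in S^*}|\Sigma_{ij}|=\frac r2(k_{h-1}+k_{h+1})/k_h\le\mu$, by (6). For the other irrelevant features this sum is zero.

The two supports are disjoint. Each model has a coefficient of size at least $\min(\zeta_1,\zeta_2/k_2)\asymp\zeta$.

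By (7), $\mathbb E[xy]=\sum_{h\le M}\zeta_hv_h$ under $P_M$. Consequently $W=(y,x_{L_1},\dots,x_{L_{m-1}})$ has the same law in both models.

**Hiding the last layer.** We use the second-moment method, as in Ingster, Tsybakov and Verzelen (2010), Cai and Guo (2017), and Bradic, Fan and Zhu (2022). Fix $L_1,\dots,L_{m-1}$, and draw $L_m$ uniformly among the $N$-subsets of the remaining $d'\ge d/2$ indices. Let $x'$ be the vector of these $d'$ features.

Under $P_{m-1}$, $x'$ is standard Gaussian and independent of $W$. Under $P_m$ it is standard Gaussian with $\operatorname{Cov}(x',W)=v_mg^\top$, where $g$ does not depend on $L_m$. Its conditional law given $W$ is therefore
$$\mathcal N(\varrho\xi v_m,\ I-\varrho^2v_mv_m^\top),$$
where $\xi$ is a linear function of $W$ with variance one, and neither $\varrho$ nor $\xi$ depends on $L_m$.

The smallest eigenvalue of $\operatorname{Cov}(x,y)$ is at least $1-r-1/\nu=1/\nu$. It bounds the conditional variance from below, so $1-\varrho^2\ge1/\nu$.

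By Mehler's formula, the likelihood ratio of one observation is $\sum_{k\ge0}\varrho^kH_k(\xi)H_k(\langle v_m,x'\rangle)$, where the $H_k$ are the normalised Hermite polynomials. Take two independent draws of $L_m$, with $J$ common elements. Under $P_{m-1}$, the product of their likelihood ratios has expectation
$$\sum_{k\ge0}\varrho^{2k}(J/N)^k=(1-\varrho^2J/N)^{-1}\le\nu^{J/N}.$$
The inequality follows from convexity of $s\mapsto-\log(1-\varrho^2s)$.

Let $\bar P$ be the average of $P_m^{\otimes n}$ over $L_m$. Any $k$ fixed indices lie in $L_m$ with probability at most $(N/d')^k$, so
$$1+\chi^2(\bar P,P_{m-1}^{\otimes n})\le\mathbb E[\nu^{nJ/N}]\le\mathbb E[d^{J/4}]\le\Big(1+\frac{Nd^{1/4}}{d'}\Big)^N\le\exp(2N^2d^{-3/4}).$$
Since $N\le\kappa d^{1/3}$, the total variation distance is at most $0.1$ for large $d$.

**Conclusion.** Let $\mathcal E$ be the event that $\hat S$ is a nonempty subset of the support of $P_{m-1}$. The procedure succeeds under $P_{m-1}$ only on $\mathcal E$, and under any $P_m$ only outside $\mathcal E$. Its success probability under $P_{m-1}$ and its average success probability under $P_m$ thus sum to at most $1.1$. One of the models therefore has success probability at most $0.55$.

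The coefficient on $L_1$ is $\zeta_1$ in one model and zero in the other, which also gives the sup-norm lower bound. ∎

## E Proof of Theorem 5.3

### E.1 The case $\mu<1$

We combine the primal–dual witness of Wainwright (2009) with a leave-one-out argument in the spirit of Javanmard and Montanari (2018).

Let $X,Y$ be the data, $S=S^*$ and $t=2\lambda/(1-\mu)$. Return $\emptyset$ if $t>1$. Otherwise return the support of a minimiser $\hat\beta$ of
$$\frac1{2n}\|Y-X\beta\|_2^2+t\|\beta\|_1.$$
The Lasso residual $R$ is unique and satisfies $\|R\|_2\le\|Y\|_2$ and $\|X^\top R\|_\infty\le nt$, with $|X_j^\top R|=nt$ on the support. The fitted vector is a 1-Lipschitz function of $Y$ (Tibshirani and Taylor, 2012).

For each $j$, write the population regression as $X_j=X_{S\setminus\{j\}}\gamma_j+e_j$. The entries of $e_j$ are independent Gaussians with variance $\sigma_j^2\in[1-r,2]$. Put $Y^j=Y-\beta_j^*e_j$, and let $\beta^j$ and $R^j$ be a Lasso solution and the residual for $Y^j$ on $X_{S\setminus\{j\}}$. The vector $e_j$ is independent of $(X_{S\setminus\{j\}},Y^j)$.

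Let $m=\lceil17/t^2\rceil$, so that $m\log(2d/\delta)\le5n/C_0^2$. By (F2), (F3), the Gaussian tail bound and a union bound, the following hold for all $j$ with probability at least $1-\delta$:

- **(a)** $\|Y\|_2^2$, $\|Y^j\|_2^2$ and $\|X_J\|^2$ are at most $4n$, for every set $J$ of at most $m$ columns.
- **(b)** $|e_j^\top R^j|\le n\lambda$ and $\|e_j\|_2^2\ge n\sigma_j^2/2$.
- **(c)** The projection of $e_j$ onto the span of any set of at most $2m$ columns of $X_{S\setminus\{j\}}$ has norm at most $\|e_j\|_2/2$.

Each of these Lasso solutions has fewer than $m$ nonzero entries, since otherwise (a) would give $mn^2t^2\le16n^2$.

For $j\notin S$, the vector $R^j$ is the residual of the Lasso restricted to $S$, and
$$|X_j^\top R^j|\le n(\mu t+\lambda)<nt.$$
The restricted solution therefore solves the full problem, and every solution is supported in $S$.

Now let $j\in S$ with $\hat\beta_j=0$. Then $\hat\beta$ solves the Lasso for $Y$ on $X_{S\setminus\{j\}}$. The vector $\Delta=X(\hat\beta-\beta^j)$ thus has norm at most $|\beta_j^*|\|e_j\|_2$, and (c) gives $|e_j^\top\Delta|\le|\beta_j^*|\|e_j\|_2^2/2$.

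The vector $e_j$ is $\sigma_j^2$ times column $j$ of $X_S\Sigma_S^{-1}$, so $|e_j^\top R|\le2Knt$. Since $R=R^j+\beta_j^*e_j-\Delta$, we obtain
$$\tfrac12|\beta_j^*|\,\|e_j\|_2^2\le n(2Kt+\lambda).$$
By (b), $|\beta_j^*|\le20K\lambda/((1-r)(1-\mu))$. ∎

### E.2 The case $\mu\ge1$

We may assume $\lambda<1$. Set
$$\Lambda=2(\mu K+1),\qquad m=\Big\lceil\frac{\log(1/\lambda)}{\log(\Lambda/r)}\Big\rceil,\qquad\lambda'=\frac{m\lambda}{\sqrt{1-r}}.$$
The sum $\sum_{j\in S^*}|A_{ij}|$ is at most $K+1$ for $i\in S^*$, and at most $\mu K$ otherwise. In both cases it is at most $\Lambda/2$.

Split the data into $m$ batches of size $\lfloor n/m\rfloor$. Start from $\beta^0=0$ and $t_0=0$, and iterate
$$t_{k+1}=\Lambda t_k+\lambda',\qquad\beta^{k+1}=\operatorname{soft}_{t_{k+1}}(\beta^k+z^k).$$
Here $z^k$ is the mean of $x(y-\langle x,\beta^k\rangle)$ over a fresh batch, and $\operatorname{soft}_t$ is coordinatewise soft thresholding at level $t$.

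We show by induction that, with probability at least $1-k\delta/m$, we can write $\beta^k-\beta^*=g^k+h^k$ with
$$\operatorname{supp}(g^k)\subseteq S^*,\qquad|g^k_j|\le\min(2t_k,|\beta^*_j|),\qquad\|h^k\|_2\le r^k\|\beta^*\|_2.\tag{8}$$
For $k=0$, take $g^0=0$ and $h^0=-\beta^*$.

Suppose (8) holds at step $k$. By (2), the residual $y-\langle x,\beta^k\rangle$ has variance at most $9/(1-r)$. Since $m\lambda\le1$, (F1) applies, and with conditional probability at least $1-\delta/m$,
$$\|z^k-\Sigma(\beta^*-\beta^k)\|_\infty\le\lambda'.$$
We also have $\|Ag^k\|_\infty\le\Lambda t_k$. Hence
$$\beta^k+z^k=\beta^*+\xi-Ah^k\qquad\text{with }\|\xi\|_\infty\le t_{k+1}.$$
Define $g^{k+1}=\operatorname{soft}_{t_{k+1}}(\beta^*+\xi)-\beta^*$. Coordinate $j$ of $\operatorname{soft}_{t_{k+1}}(\beta^*+\xi)$ lies between $0$ and $\beta_j^*$, and within $2t_{k+1}$ of $\beta_j^*$. This gives the first two properties in (8). Soft thresholding is 1-Lipschitz, so $\|h^{k+1}\|_2\le\|Ah^k\|_2\le r\|h^k\|_2$. This completes the induction.

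At the last step,
$$\|\beta^m-\beta^*\|_\infty\le B':=2t_m+\frac{r^m}{\sqrt{1-r}}.$$
The set $\{j:|\beta^m_j|>B'\}$ therefore selects at level $3B'$. Finally, $t_m\le\lambda'\Lambda^m$, $\lambda\Lambda^m\le(\Lambda/r)r^m$ and $r^m\le\lambda^{\theta'}$. Thus $B'\le\kappa m\lambda^{\theta'}$, which is the claimed bound. ∎
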